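# Safe Reinforcement Learning with Instantaneous Constraints: The Price of Planning with a Learned Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the regret of penalized least-squares value iteration depends on an unknown instantaneous cost. For linear MDPs with costs in a reproducing kernel Hilbert space (RKHS), Wei, Liu and Ying (2024) proposed LSVI-AE and stated a regret bound of $\tilde O(\sqrt{d^3H^4K})$, in which the kernel does not appear. Here $d$ is the dimension of the MDP, $H$ is the episode length and $K$ is the number of episodes. We show that this bound is false. With $d=2$, $H=3$, two actions and information gain $\gamma_K\le 1+\log K$, LSVI-AE has worst-case regret $\Omega(K)$ for every size of its exploration bonus. We then find the correct rate for kernels of rank $m$. The bonus multiplier must grow linearly in $m$, even when costs are observed without noise. For $H=2$ and $d\le m\le K^{1/14}$, the regret under the best tuning is $\tilde\Theta(m\sqrt{dK})$. Both lower bounds arise because the cost estimate memorizes the states on which value iteration is trained.

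## 1 Introduction

Many applications of reinforcement learning (RL) restrict each individual decision. An instantaneous constraint models this by requiring $g_h(x_h,a_h)\le0$ at every step. When the cost $g_h$ is unknown, the agent has to plan over a set of allowed actions that it is still learning.

Early results with linear function approximation assume a linear cost, together with a known safe action in each state (Amani et al. 2021) or a known safe subgraph (Shi et al. 2023). Wei, Liu and Ying (2024) dropped the prior safety knowledge and allowed RKHS costs. Their algorithm, LSVI-AE, multiplies the positive part of an optimistic cost estimate by a penalty that grows linearly with time. According to their Theorem 1, the cost class affects only the constraint violation, and the regret is that of unconstrained LSVI-UCB (Jin et al. 2020).

In this paper, we show that the two do not separate in this way. Value iteration evaluates the current value function at previously observed next states, and the cost model was fitted at those same states. An action can therefore look safe on the stored states and unsafe on new ones, or the reverse. The difference in estimated cost may be tiny, but the penalty magnifies it into a constant error in value. Table 1 compares the results.

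| Result | Cost class | Bonus multiplier $\beta$ | Regret of LSVI-AE |
|---|---|---|---|
| Wei et al. (2024), as stated | RKHS | $\tilde\Theta(dH)$ | $\tilde O(\sqrt{d^3H^4K})$ |
| **Theorem 1** | RKHS, $\gamma_K\le1+\log K$ | any | $\Omega(K)$ |
| **Theorem 2(i)** | rank $m$, no noise | at most $m/150$ | $\Omega(K)$ |
| **Theorem 2(ii)** | rank $m$, no noise | any | $\Omega(m\sqrt{dK})$ |
| **Theorem 3** | rank $m$ | $\tilde\Theta((d+m)H)$ | $\tilde O((d+m)\sqrt{dH^4K})$ |

*Table 1. In the last row, the logarithms include $\log(|\mathcal S||\mathcal A|)$. A one-line change to the algorithm removes this term.*

Our contributions are as follows.

- **The regret is at least the penalty.** A penalty of size $Z\le K$ forces regret $\Omega(Z)$, even with a fixed initial state and logarithmic information gain. Hence, with the published penalty, no choice of bonus gives regret $\mathrm{poly}(d,H,\gamma_K)K^{1-c}$ for a constant $c>0$.
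- **The tight rate for finite rank.** An $m\times m$ Gram matrix can memorize $\Omega(m^2)$ transitions, and this forces regret $\Omega(m\sqrt{dK})$. We match this bound up to logarithms, with violation $\tilde O(Hm\sqrt K+H^2)$.
- **A limit on extensions.** Wei et al. suggest extending their framework to low Bellman eluder dimension. Under that assumption alone, no algorithm has both sublinear regret and sublinear violation.

The first two lower bounds concern LSVI-AE and its retunings. They are not lower bounds for all algorithms, and they do not contradict the violation bound $\tilde O(H\gamma_K\sqrt K)$.

### Related Work

The closest work concerns covering numbers. Ghosh et al. (2022) observed that greedy selection from a penalized $Q$-function breaks the covering argument of Jin et al. (2020). Roknilamouki et al. (2025) found a related gap for learned safe sets in Amani et al. (2021), and showed that the covering number can be as large as the state space. These works show that a proof technique fails. To our knowledge, it was not known that a learned constraint can make the algorithm itself fail.

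Xiong et al. (2023) and Zuo et al. (2026) treat tabular MDPs without known safe actions. Rectified penalties were used for online convex optimization by Guo et al. (2022), where there are no value backups. Our examples are in the spirit of overfitting by data reuse (Dwork et al. 2015; Feldman 2016). Theorem 2 uses vectors indexed by pairs, a device from the study of equiangular lines (Lemmens and Seidel 1973). That a large bonus forces regret (Lemma 1) is folklore; see Zhang et al. (2026) for a gap-dependent version.

## 2 Problem Formulation

We consider an episodic MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,g)$ with a finite ordered action set and deterministic rewards in $[0,1]$. Playing $a$ in state $x$ at step $h$ reveals a fresh cost sample $G_h(x,a)\in[-1,1]$ with mean $g_h(x,a)$. The action is *safe* if $g_h(x,a)\le0$. The initial states $x_1^1,\dots,x_1^K$ are fixed in advance.

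**Assumption 1 (Feasibility).** Every state has a safe action at every step.

Let $V_h^\pi$ be the value function of a policy $\pi$. Let $\pi^*$ be optimal among policies that use only safe actions, with value functions $V_h^*$ and $Q_h^*$. If $\pi^k$ is the policy of episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(x_1^k),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\sum_{h=1}^H g_h(x_h^k,a_h^k)_+ .$$
Unsafe policies can contribute negative regret, and our lower bounds account for this.

### Linear MDPs with Kernel Costs

**Assumption 2.** For a known $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, we have $\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and $r_h=\langle\phi,\theta_h\rangle$. Moreover $\|\theta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

**Assumption 3.** For a known map $\psi$ into a Hilbert space with $\|\psi\|\le1$, we have $g_h=\langle\psi,\vartheta_h\rangle$ with $\|\vartheta_h\|\le1$.

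The kernel is $\langle\psi(\cdot),\psi(\cdot)\rangle$. We say it has rank $m$ if $\psi$ takes values in $\mathbb R^m$. Fix a regularizer $\lambda\in[1,2]$. The information gain $\gamma_k$ is the maximum of $\frac12\log\det(I+\mathbf K/\lambda)$ over kernel matrices $\mathbf K$ of $k$ points.

We call the known objects $(\mathcal S,\mathcal A,H,\phi,\psi)$ a *representation*. An *instance* on it specifies the transitions, rewards, costs and initial states. We write "$e_i$ pays $r$ and leads to $P$" to mean that the $i$th coordinates of $\theta_h$ and $\mu_h$ are $r$ and the distribution $P$. The norm bounds on $\theta_h$ and $\mu_h$ then hold automatically.

## 3 Algorithm

We recall LSVI-AE, leaving its parameters free. Write $\phi_h^\tau,\psi_h^\tau,r_h^\tau,G_h^\tau$ for the data from step $h$ of episode $\tau$.

**Optimistic estimates of $g$.** Let $\Sigma_h^k=\lambda I+\sum_{\tau<k}\psi_h^\tau(\psi_h^\tau)^\top$ and $\hat\vartheta_h^k=(\Sigma_h^k)^{-1}\sum_{\tau<k}\psi_h^\tau G_h^\tau$. Given a radius $b^k$, set
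$$\hat g_h^k=\langle\psi,\hat\vartheta_h^k\rangle-b^k\sigma_h^k,\qquad(\sigma_h^k)^2=\lambda\,\psi^\top(\Sigma_h^k)^{-1}\psi .$$
This is the usual Gaussian process lower confidence bound (Chowdhury and Gopalan 2017). In kernel form, the mean is $\mathbf k^\top(\mathbf K+\lambda I)^{-1}\mathbf G$ and the variance is $\|\psi\|^2-\mathbf k^\top(\mathbf K+\lambda I)^{-1}\mathbf k$. Here $\mathbf k$ lists the kernel values between the query and the data, and $\mathbf G$ lists the observed costs.

**Algorithm 1 (LSVI-AE).** In episode $k$, set $V_{H+1}^k=0$ and compute the following for $h=H,\dots,1$. Then play $\pi^k$.

1. $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$ and $w_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big(r_h^\tau+V_{h+1}^k(x_{h+1}^\tau)\big)$.
2. $Q_h^k=\min\{\langle w_h^k,\phi\rangle+\beta\|\phi\|_{(\Lambda_h^k)^{-1}},H\}$.
3. $\pi_h^k(x)$ is the first action that maximizes $Q_h^k(x,a)-Z_h^k\hat g_h^k(x,a)_+$.
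4. $V_h^k(x)=Q_h^k(x,\pi_h^k(x))$.

We call line 4 the *original backup*. We also allow the *penalized backup*, in which $V_h^k(x)$ is the maximum value in line 3.

A *tuning* consists of a choice of backup, a multiplier $\beta\ge1$, penalties $Z_h^k\ge0$, and deterministic radii with
$$1\le b^1\le\dots\le b^K,\qquad b^K\le2b^k\ \text{ for }k>K/2 .$$
The penalties may depend on the data. The whole tuning may depend on $K$ and on the representation.

The *published tuning* at confidence level $p$ uses the original backup and
$$\beta=c_\beta dH\sqrt{\log(2dHK/p)},\quad b^k=1+\sqrt{2(\gamma_{k-1}+1+\log(2H/p))},\quad Z_h^{k+1}=\max\{Z_h^k+(G_h^k)_+,k\},$$
with $Z_h^1=1$. Thus $\max\{1,k-1\}\le Z_h^k\le k$. These radii qualify because $\gamma_k$ is nondecreasing and, by Fischer's inequality, subadditive.

Under either backup, if $\hat g_h^k(x,a)\le0$ and $a'=\pi_h^k(x)$, then
$$Q_h^k(x,a)\ \le\ Q_h^k(x,a')-Z_h^k\hat g_h^k(x,a')_+\ \le\ V_h^k(x)\ \le\ Q_h^k(x,a').\tag{1}$$
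Since $Q_h^k$ depends only on the feature, we also write $Q_h^k(e_i)$. Suppose only basis vectors have been played at step $h$, and $e_i$ has been played $n$ times. Then $Q_h^k(e_i)$ is the sum of its $n$ regression targets divided by $n+1$, plus $\beta/\sqrt{n+1}$, clipped at $H$.

## 4 Main Results

Throughout, $c,C,K_0,B_0$ denote positive absolute constants.

### 4.1 Lower Bounds

**Theorem 1.** For every $K\ge K_0$ there is a representation with $d=2$, $H=3$, two actions and $\gamma_K\le1+\log K$ that has the following property. Take any $Z\in(0,K]$, and any tuning with $b^K\le K^{1/4}$ that guarantees $Z_3^k\ge Z$ for $k>K/1000$. Then on some instance with a fixed initial state, with probability at least $1-1/K$,
$$\mathrm{Regret}(K)\ge cZ .$$

The published penalties allow $Z=K/2000$, so the regret is linear for every $\beta$. More generally, a penalty of order $k^a$ with $a\le1$ forces regret $\Omega(K^a)$.

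Theorem 1 uses noisy costs and a kernel of high rank. The next result needs neither, but it uses several initial states.

**Theorem 2.** Let $B\ge B_0$, $K\ge B^{14}$ and $150\le m\le B$, and let $d$ be even with $6\le d\le m$. There is a representation with dimension $d$, rank $m$, $H=2$, three actions and at most $m^2$ states that has the following property. Take any tuning with $b^K\le B$ that guarantees $Z_2^k\ge B^{10}$ for $k>K/2$. Then on some instance with $G_h=g_h$, with probability at least $1-e^{-m^2/1250}$:

(i) if $\beta\le m/150$, then $\mathrm{Regret}(K)\ge K/18$;

(ii) whatever the value of $\beta$, $\mathrm{Regret}(K)\ge c\,m\sqrt{dK}$.

For the published tuning with fixed $p$ and large $K$, take $d=6$, $m=\lceil150\beta\rceil$ and $B=\log K$. Since $\gamma_K\le\frac m2\log(1+K)$, we have $b^K=O(\log^{3/4}K)\le B$. So the regret is linear already for a noiseless cost that is linear in $O(\sqrt{\log K})$ features.

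The gap in the argument of Wei et al. is in their covering lemma, which assigns the value functions a log-covering number of $\tilde O(d^2)$. It does not account for the dependence of $\hat g$ on the data, or for the jumps of $V$ when the maximizing action changes. The run constructed for Theorem 2(i) also contradicts their optimism lemma $Q_h^k\ge Q_h^*$.

### 4.2 Performance Guarantee

**Theorem 3.** Let the kernel have rank $m$, and use the published radii and penalties. For the original backup, let $\mathcal S$ be finite and $\iota=\log(2dmHK|\mathcal S||\mathcal A|/p)$. For the penalized backup, let $\mathcal S$ be arbitrary and $\iota=\log(2dmHK/p)$. If $\beta=C(d+m)H\sqrt\iota$, then with probability at least $1-2p$,
$$\mathrm{Regret}(K)=O\big((d+m)\sqrt{dH^4K}\,\iota\big),\qquad\mathrm{Violation}(K)=O\big(Hm\sqrt K\,\iota+H^2\iota\big).$$

For fixed $p$ and large $K$, this tuning satisfies the hypotheses of Theorem 2 with $B=K^{1/14}$. In the setting of that theorem, the best worst-case regret is therefore $\tilde\Theta(m\sqrt{dK})$.

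Taking $\psi=\phi$ recovers the regret that Wei et al. state for linear costs, up to the logarithmic factor. By Theorem 1, the rank $m$ in Theorem 3 cannot be replaced by any power of $\gamma_K$.

### 4.3 Discussion on Extension to More General MDPs

An MDP is *linear Bellman complete* if the rewards are linear in $\phi$ and, for every $w$, so is the map $(x,a)\mapsto\mathbb E_{x'\sim\mathbb P_h(\cdot|x,a)}\max_{a'}\langle w,\phi(x',a')\rangle$. This is a basic case of low Bellman eluder dimension (Jin, Liu and Miryoosefi 2021). It does not suffice once there is a constraint.

**Proposition 1.** For every algorithm and every $K$, there is a linear Bellman complete MDP with $d=H=2$, three actions and a known linear cost satisfying Assumption 1, on which
$$\mathbb E[\mathrm{Regret}(K)+2\,\mathrm{Violation}(K)]\ge K/4 .$$

*Proof.* Episode $k$ starts in its own state $k$, where every action has feature $e_1$. A hidden fair coin for each $k$ decides whether action 1 leads to $z_+$ and the other actions lead to $z_-$, or the reverse. Both $z_+$ and $z_-$ are absorbing.

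At $z_\pm$, actions 1 and 2 have features $e_1$ and $e_2$. Action 3 has feature $(e_1+e_2)/2$ at $z_+$ and $e_1$ at $z_-$. The cost is $\langle\phi,e_2-e_1\rangle/2$. The reward is $0$ at step 1 and $\langle\phi,e_2\rangle$ at step 2.

At both states, $\max_a\langle w,\phi(z_\pm,a)\rangle=\max\{w_1,w_2\}$. Constants are linear in $\phi$, so completeness holds.

The optimal safe value is $1/2$. At step 2, the quantity $\frac12-r+2g_+$ is always nonnegative, and it equals $\frac12$ for every action at $z_-$. Each episode reaches $z_-$ with probability $\frac12$. The bound thus holds on average over the coins, and hence for some fixed coins. ∎

### 4.4 Proof of Theorem 1

The idea is that the algorithm stops playing an unsafe action as soon as its estimated cost crosses the rejection threshold. The estimate then stays within $O(1/K)$ of that threshold. A state-specific kernel component of size $1/K$ is enough to put many stored states on the other side.

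We first dispose of large bonuses. For even $d$, call $y_1,\dots,y_{d/2}$ *bandit states* if $\psi(y_j,\cdot)=0$, the first action at $y_j$ has feature $e_{2j-1}$, and all its other actions have feature $e_{2j}$. The lemmas of this section are proved in Appendix B.

**Lemma 1.** Let $K\ge3d$. Suppose a representation contains bandit states, and each of its features is a basis vector or $\phi^\star=\frac23e_3-\frac13e_5+\frac23e_6$. Then for every tuning, some instance with zero costs has $\mathrm{Regret}(K)\ge\min\{K,\beta\sqrt{dK}\}/64$ surely. If $d=2$, its initial state is fixed.

**Representation.** The states are $x_0,y_0,y_1,z$ and a set $\mathcal C$ of size $K^3$. The actions are $1$ and $2$. Let
$$\phi(x_0,\cdot)=\phi(z,\cdot)=e_1,\qquad\phi(y_0,\cdot)=e_2,\qquad\phi(x,a)=e_a\ \text{ for }x\in\mathcal C\cup\{y_1\}.$$
Let $\psi=0$ outside $\mathcal C$. With orthonormal vectors $f_1,f_2,(f_x)_{x\in\mathcal C}$, let
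$$\psi(x,a)=f_a/\sqrt2+f_x/\sqrt K\qquad(x\in\mathcal C).$$
A kernel matrix of $K$ points is a sum of two positive semidefinite matrices. One has rank at most 2 and norm at most $K/2$, and the other has trace at most 1. Hence $\gamma_K\le\log(1+K/2)+\frac12\le1+\log K$.

Put $\Delta=Z/(80K)$. If $\beta>\Delta\sqrt K/1000$, Lemma 1 proves the theorem. So assume
$$\beta\le\Delta\sqrt K/1000.\tag{2}$$

**Instance.** Every episode starts at $x_0$.

- At step 1, both coordinates pay $0$ and lead to the uniform distribution on $\{y_0,y_1\}$.
- At step 2, $e_1$ pays $\Delta/4$ and leads to $z$, while $e_2$ pays $0$ and leads to the uniform distribution on $\mathcal C$.
- At step 3, $e_1$ pays $0$ and $e_2$ pays $\Delta$. Both lead to $z$.

To define the costs, let
$$\kappa=2\Big(\lambda+\frac1K\Big)\in[2,5],\quad s(n)^2=\frac1K+\frac{\kappa}{2(n+\kappa)},\quad n_\star=\Big\lceil\frac K{50}\Big\rceil,\quad\varepsilon=2b^Ks(n_\star)=O(K^{-1/4}).$$
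In $\mathcal C$, action 1 returns cost $0$ or $-1$ with equal probability, and action 2 returns exactly $\varepsilon$. All other costs are zero. Assumption 3 holds with $\vartheta_h=-f_1/\sqrt2+\sqrt2\,\varepsilon f_2$. Action 2 is unsafe in $\mathcal C$, so the optimal safe policy plays action 1 at $y_1$.

**A good event.** Define
$$D_k=\tfrac\Delta4\,\mathbb 1\{x_2^k=y_1,\,a_2^k=2\}-\Delta\,\mathbb 1\{x_3^k\in\mathcal C,\,a_3^k=2\}.$$
Given the past, the mean of $D_k$ is the regret of episode $k$. Let $\mathcal E$ be the event that all of the following hold.

(a) No state of $\mathcal C$ is visited twice.

(b) State $y_0$ is visited at least $0.24K$ times in episodes $k\le K/2$, and $y_1$ is visited at least $0.24K$ times in episodes $k>K/2$.

(c) For each $j\ge K/10$, if action 1 is played $j$ times in $\mathcal C$, then between $0.49j$ and $0.51j$ of its first $j$ plays there return $-1$.

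(d) $\mathrm{Regret}(K)\ge\sum_kD_k-\Delta K/100$.

Item (a) fails with probability at most $1/(2K)$. By the Hoeffding and Azuma inequalities, the others fail with probability $e^{-\Omega(K)}$. So $\mathbb P(\mathcal E)\ge1-1/K$.

At the start of an episode, let $n$ and $n'$ count the earlier plays of actions 2 and 1 in $\mathcal C$. Call a state *marked* if action 1 was played there and returned $-1$. Define
$$F_k(n)=\frac{\varepsilon n}{n+\kappa}-b^ks(n).$$
The next lemma says that marked states look slightly safer than new ones.

**Lemma 2.** On $\mathcal E$, the following hold in every episode $k$.

(i) If $x\in\mathcal C$ is unvisited, then $\hat g_3^k(x,1)\le0$ and $\hat g_3^k(x,2)=F_k(n)$.

(ii) If $n'\ge K/10$, then $\hat g_3^k(x,1)\le0$ for all $x\in\mathcal C$, and $\hat g_3^k(x,2)\le F_k(n)-\frac1{10K}$ for all marked $x$.

The last lemma says that the estimate at new states stalls at the threshold.

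**Lemma 3.** On $\mathcal E$, action 2 is played in $\mathcal C$ at most $n_\star$ times, and $F_k(n)\le\frac1{20K}$ in every episode $k>K/2$.

**Regret.** Work on $\mathcal E$ and fix $k>K/2$. By (b), $n+n'\ge0.24K$, and by Lemma 3, $n\le0.021K$. Hence $n'\ge0.91(n+n')\ge K/5$. By (c), at least $0.4(n+n'+1)$ states are marked.

By Lemmas 2 and 3, every marked $x$ has $\hat g_3^k(x,2)<0$. Then (1) and $\beta\ge1$ give
$$V_3^k(x)\ge Q_3^k(e_2)=\min\Big\{\frac{\Delta n}{n+1}+\frac{\beta}{\sqrt{n+1}},\,3\Big\}\ge\Delta .$$
Every other $x\in\mathcal C$ has $V_3^k(x)\ge Q_3^k(e_1)\ge0$. Therefore $Q_2^k(e_2)\ge0.4\Delta$, although the safe value of $e_2$ is zero.

By (2), $V_3^k(z)\le\beta/\sqrt{n'}\le\Delta/400$. Once action 1 has been played $K/1000$ times at $y_1$, (2) also gives
$$Q_2^k(e_1)\le\frac\Delta4+\frac{\Delta}{400}+\frac{\Delta}{31}<0.4\Delta .$$
So after episode $K/2$, the algorithm plays action 2 in all but $K/1000+1$ of its visits to $y_1$. Using (b), (d) and Lemma 3,
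$$\mathrm{Regret}(K)\ge\frac\Delta4(0.239K-1)-0.021\Delta K-0.01\Delta K\ge\frac{\Delta K}{40}=\frac{Z}{3200}.\qquad∎$$

## 5 Conclusion

The cost class enters the regret of LSVI-AE. With the published penalty, information gain does not control that regret. For kernels of rank $m$, the best dependence is linear in $m$. Both lower bounds rely on fitting the cost and the value backups to the same states, so they do not apply to algorithms that keep these data apart. We have not determined whether a penalty of order at most $\sqrt K$ gives LSVI-AE regret $\mathrm{poly}(d,H,\gamma_K)\sqrt K$ for every kernel.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Amani, Thrampoulidis, Yang (2021). Safe reinforcement learning with linear function approximation. ICML.
- Chowdhury, Gopalan (2017). On kernelized multi-armed bandits. ICML.
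- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. STOC.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS.
- Ghosh, Zhou, Shroff (2022). Provably efficient model-free constrained RL with linear function approximation. NeurIPS; arXiv:2206.11889.
- Guo, Liu, Wei, Ying (2022). Online convex optimization with hard constraints: Towards the best of two worlds and beyond. NeurIPS.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
- Lemmens, Seidel (1973). Equiangular lines. Journal of Algebra 24.
- Pollack, Roy (1993). On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris 316.
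- Roknilamouki, Ghosh, Shi, Nourzad, Ekici, Shroff (2025). Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. ICML; arXiv:2502.18655.
- Shi, Liang, Shroff (2023). A near-optimal algorithm for safe reinforcement learning under instantaneous hard constraints. ICML.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. Trans. AMS 133.
- Wei, Liu, Ying (2024). Safe reinforcement learning with instantaneous constraints: The role of aggressive exploration. AAAI; arXiv:2312.14470.
- Xiong, Du, Huang (2023). Provably safe reinforcement learning with step-wise violation constraints. NeurIPS.
- Zhang, Zheng, Xue (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.
- Zuo, Stradi, Xue, Vakili (2026). Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520.

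## Appendix A. Auxiliary Lemmas

These known results are used only for Theorem 3.

**Lemma 4** (Abbasi-Yadkori et al. 2011, Theorem 2 and Lemma 11). Let the kernel have rank $m$ and fix $h$. With probability at least $1-\delta$, for all $k$,
$$\|\hat\vartheta_h^k-\vartheta_h\|_{\Sigma_h^k}\le\sqrt\lambda+\sqrt{2\gamma_{k-1}+2\log(1/\delta)} .$$
Moreover, $\sum_k\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2d\log(1+K)$ and $\sum_k\|\psi_h^k\|^2_{(\Sigma_h^k)^{-1}}\le2m\log(1+K)$ always hold.

**Lemma 5** (Jin et al. 2020, Lemma D.4). Fix $h$. Let $\mathcal V$ be a fixed class of functions $\mathcal S\to[0,H]$ with sup-norm covering number $\mathcal N$ at scale $1/K$. With probability at least $1-\delta$, for all $k\le K$ and $V\in\mathcal V$,
$$\Big\|\sum_{\tau<k}\phi_h^\tau\big(V(x_{h+1}^\tau)-\mathbb P_hV(x_h^\tau,a_h^\tau)\big)\Big\|^2_{(\Lambda_h^k)^{-1}}\le4H^2\Big(\frac d2\log(1+K)+\log\frac{\mathcal N}\delta\Big)+8 .$$

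**Lemma 6** (Warren 1968; Pollack and Roy 1993). Any $s$ real polynomials of degree at most $q$ in $D$ variables realize at most $(Csq)^D$ sign patterns in $\{-,0,+\}^s$.

## Appendix B. Proof of Technical Lemmas

### B.1 Proof of Lemma 1

Let $T=\lfloor2K/d\rfloor$, so that $T\ge\max\{6,K/d\}$. Let $\Delta'=\min\{\beta,\sqrt T\}/(2\sqrt T)$. At every step, let $e_{2j-1}$ and $e_{2j}$ lead to $y_j$. Even coordinates pay $\Delta'$ at step $H$, and all other coordinates of the reward vectors are zero. This also gives $\phi^\star$ a valid reward and transition. Start at least $T$ episodes in each $y_j$.

Consider step $H$ of the first $T$ episodes at $y_j$. Suppose the first action is played fewer than $T/16$ times. At the last play of another action, the unclipped $Q$-value of that action is at most $\Delta'+\beta\sqrt{16/(15T)}$. The unclipped $Q$-value of the first action is at least $2\beta/\sqrt T$, which is larger. Clipping preserves the weak inequality, and ties go to the first action. This is a contradiction.

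So at least $dT/32$ episodes have regret $\Delta'$, and no episode has negative regret. The total is at least $\min\{dT,\beta d\sqrt T\}/64\ge\min\{K,\beta\sqrt{dK}\}/64$. ∎

### B.2 Proof of Lemma 2

Observations with $\psi=0$ have no effect. By (a), the remaining kernel matrix has one block $\frac12\mathbf 1\mathbf 1^\top+\frac1KI$ for each action. The regularized inverse of a block of size $j$ is
$$\frac2\kappa\Big(I-\frac{\mathbf 1\mathbf 1^\top}{j+\kappa}\Big).\tag{3}$$

If $x$ is unvisited, the kernel vector of $(x,a)$ is $\frac12\mathbf 1$ on the block of $a$ and zero on the other block. By (3), the mean is the sum of the costs in the block of $a$ divided by $j+\kappa$, and the variance is $s(j)^2$. This proves (i).

If $x$ has been visited, the kernel vector gains $1/K$ in the entry of that visit. By (3), this changes the mean by at most $2/K$. Let $M$ be the number of marked states, so that $0.49n'\le M\le0.51n'$ by (c). The mean at $(x,1)$ is then at most $-M/(n'+\kappa)+2/K<0$.

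Now let $x$ be marked and consider $(x,2)$. The extra entry lies in the block of action 1. It changes the mean by
$$\frac{2}{\kappa K}\Big(-1+\frac{M}{n'+\kappa}\Big)\le-\frac{0.19}{K},$$
and it lowers the variance by at most $K^{-2}$. Since $s(n)\ge K^{-1/2}$, the term $b^k\sigma_3^k$ falls by at most $b^KK^{-3/2}\le K^{-5/4}$. This proves (ii) for large $K$. ∎

### B.3 Proof of Lemma 3

Suppose the $j$th play of action 2 in $\mathcal C$ occurs in episode $k'$, where $j>K/1000$. Then $k'>K/1000$, and the state is unvisited by (a). Lemma 2(i), (1) and (2) give
$$ZF_{k'}(j-1)\le Q_3^{k'}(e_2)-Q_3^{k'}(e_1)\le\Delta+\beta/\sqrt j\le2\Delta .$$
Therefore
$$F_{k'}(j-1)\le\frac1{40K}.\tag{4}$$
For every $k'$, however,
$$F_{k'}(n_\star)\ge b^Ks(n_\star)\Big(\frac{2n_\star}{n_\star+\kappa}-1\Big)\ge\frac1{2\sqrt K}.$$
So (4) rules out $j=n_\star+1$, which proves the first claim.

Now let $k>K/2$. If $n\le K/1000$, then $s(n)^2\ge490\kappa/K$, whereas $s(n_\star)^2\le26\kappa/K$. Hence $b^ks(n)\ge\frac12b^K\cdot4s(n_\star)=\varepsilon$, and $F_k(n)\le0$.

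Otherwise, let $k'<k$ be the episode of the $n$th play. The radii are nondecreasing, so
$$F_k(n)\le F_{k'}(n)\le F_{k'}(n-1)+\frac{\varepsilon\kappa}{n^2}+\frac{b^K\kappa\sqrt K}{4n^2}\le\frac1{40K}+O(K^{-5/4})\le\frac1{20K}.\qquad∎$$

## Appendix C. Proof of Theorem 2

We create two samples from the same next-state distribution and make the cost model memorize only one. The two samples then receive different values. Linear extrapolation turns this difference into a permanent underestimate of the optimal action.

### C.1 Memorizing with a Gram matrix

Let $\ell=m-2$, and let $\mathcal C$ be the set of two-element subsets of $[\ell]$. Let $N=\lfloor|\mathcal C|/10\rfloor$, so that $m^2/25\le N\le m^2/20$. For $x\in\mathcal C$ with indicator vector $\mathbf 1_x\in\mathbb R^\ell$, put
$$u_x=\mathbf 1_x/N,\qquad v_x=2\cdot\mathbf 1_x-\tfrac12\mathbf 1,\qquad\nu=\|v_x\|^2=(\ell+16)/4 .$$

**Lemma 7.** For $x_1,\dots,x_N\in\mathcal C$, let $U=\sum_iu_{x_i}u_{x_i}^\top$ and $\rho_x=v_x^\top U(\lambda I+U)^{-1}v_x$. Then
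$$\rho_x\le\rho_0:=\frac1{\lambda N}\ \text{ if }x\notin\{x_1,\dots,x_N\},\qquad\rho_x\ge\rho_1:=\frac{N+3}{\lambda N^2}\ \text{ otherwise.}$$

*Proof.* We have $N\langle u_{x'},v_x\rangle=2|x\cap x'|-1$, which is $3$ if $x'=x$ and $\pm1$ otherwise. So $v_x^\top Uv_x=(N+8c_x)/N^2$, where $c_x$ counts the occurrences of $x$. Since $\|U\|\le2/N$,
$$\frac{U}{\lambda(1+2/N)}\preceq U(\lambda I+U)^{-1}\preceq\frac U\lambda .$$
It remains to note that $(N+3)(1+2/N)\le N+8$. ∎

### C.2 The hard instance

**Representation.** Put $\alpha=B^{-3}$, $\eta=B^{-11}$ and $\zeta=B^{-10}$. Extend $\mathbb R^\ell$ to $\mathbb R^m$ by two orthonormal vectors $f_+$ and $f_-$. The states are $d/2$ bandit states together with those in the following table.

| State | Action | $\phi$ | $\psi$ |
|---|---|---|---|
| $q_i$, $1\le i\le6$ | any | $e_i$ | $0$ |
| $q_\star$ | 1 | $e_4$ | $0$ |
| $q_\star$ | 2, 3 | $\phi^\star=\frac23e_3-\frac13e_5+\frac23e_6$ | $0$ |
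| $z_1$ | any | $e_1$ | $-\sqrt\eta\,f_+$ |
| $z_2$ | any | $e_2$ | $f_-$ |
| $z_i$, $i=3,4$ | any | $e_i$ | $0$ |
| $x\in\mathcal C$ | 1 | $e_3$ | $u_x$ |
| $x\in\mathcal C$ | 2 | $e_4$ | $0$ |
| $x\in\mathcal C$ | 3 | $e_5$ | $\frac12f_++\alpha(f_-+v_x)$ |

All features have norm at most 1, and there are at most $m^2$ states. Note that $m\sqrt{dK}\le K$. If $\beta>m/150$, part (ii) therefore follows from Lemma 1, and otherwise it follows from part (i). So assume $\beta\le m/150$.

**Instance.** At step 1, $e_i$ leads to $z_i$ for $i\le4$, and both $e_5$ and $e_6$ lead to the uniform distribution on $\mathcal C$. Any further coordinates lead to $z_4$. Coordinate $e_3$ pays $3/4$ and all others pay $1/2$. Thus $\phi^\star$ has a valid transition and pays $2/3$. At step 2, every coordinate pays $0$ and leads to $z_4$.

Costs are noiseless, with $\vartheta_h=(f_+-f_-)/2$. Only action 3 in $\mathcal C$ is unsafe. An episode has regret $1/6$ if action 1 is played at $q_\star$, and regret $0$ otherwise.

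**The cost estimate.** Let $t$ be $\eta$ times the number of past visits to $z_1$, and let $j\in\{0,1\}$ be the number of past visits to $z_2$. Let $U$ be the sum of $u_xu_x^\top$ over past plays of action 1 in $\mathcal C$, and define $\rho_x\in[0,\nu]$ from $U$ as in Lemma 7.

Until action 3 is played in $\mathcal C$, the matrix $\Sigma_2^k$ is block diagonal with blocks $\lambda+t$, $\lambda+j$ and $\lambda I+U$. Actions 1 and 2 in $\mathcal C$ then have estimated mean zero, so $\hat g_2^k\le0$ for them. For action 3 we get $\hat g_2^k(x,3)=F_k(t,j,\rho_x)$, where now
$$F_k(t,j,\rho)=\frac{t}{4(\lambda+t)}-\frac{\alpha j}{2(\lambda+1)}-b^k\sigma,\qquad\sigma^2=\frac{\lambda}{4(\lambda+t)}+\alpha^2\Big(\frac{\lambda}{\lambda+j}+\nu-\rho\Big).$$

**Lemma 8.** For $0\le t\le201B^2$ and $0\le\rho\le\nu$:

(a) $F_k$ is nonincreasing in $k$, $\ 0\le\partial_tF_k\le B$, and $\partial_\rho F_k\ge\alpha^2/2$.

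(b) $F_k(t,1,\rho_0)\le F_k(t,1,\rho_1)-300\zeta$.

(c) $F_k(t,1,\rho_1)\le F_k(t,0,0)$.

(d) $F_k(t,j,\rho)\ge0.1$ if $t\ge200B^2$.

*Proof.* In this range $1/(30B)\le\sigma\le1$, and $1\le b^k\le B$.

(a) The radii are nondecreasing. Also $\partial_\rho F_k=b^k\alpha^2/(2\sigma)$ and
$$\partial_tF_k=\frac{\lambda}{4(\lambda+t)^2}\Big(1+\frac{b^k}{2\sigma}\Big)\le\frac14+\frac{b^k\sigma}2\le B .$$

(b) By (a) and $N\le B^2/20$, the gap is at least $3\alpha^2/(4N^2)\ge300\zeta$.

(c) The mean falls by at least $\alpha/6$. The variance falls by at most $2\alpha^2$, so $b^k\sigma$ falls by at most $30B^2\alpha^2=30\alpha/B\le\alpha/6$.

(d) The mean is at least $0.2$, and $\sigma^2\le\frac1{400B^2}+B^{-5}\le\frac1{100B^2}$. ∎

**Initial states.** Let $L=\lceil K/4\rceil$. The first $L$ episodes start at $q_3$ and the next $L+N$ start at $q_4$. All later episodes have $k>K/2$. They go through five phases:

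1. $N$ episodes at $q_6$.
2. $N$ episodes at $q_3$.
3. $N$ episodes at $q_5$.
4. One episode at $q_2$.
5. All remaining episodes at $q_\star$.

The phases are interrupted as follows. Let $\Gamma_k=F_k(t,0,0)$ while $j=0$, and $\Gamma_k=F_k(t,1,\rho_1)$ once $j=1$. Whenever $\Gamma_k<3\zeta$, episode $k$ starts at $q_1$ instead and does not count toward any phase. The quantities $t$ and $j$ depend only on earlier initial states, and the radii are deterministic. So the whole sequence is fixed in advance.

By Lemma 8(d), $t$ never exceeds $201B^2$, so there are at most $201B^{13}$ interruptions. For $B\ge B_0$, phase 5 therefore has at least $K/3$ episodes.

Initially $\Gamma_k<0$. An interruption raises it by at most $B\eta=\zeta$, from a value below $3\zeta$. By Lemma 8(a) and (c), nothing else raises it. Hence
$$3\zeta\le\Gamma_k\le4\zeta\quad\text{in every episode of phases 1–5.}\tag{5}$$

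### C.3 The run of the algorithm

At step 2, $Q_2^k(e_i)=\min\{\beta/\sqrt{1+n_i},2\}$, where $n_i$ counts the earlier plays of $e_i$ at that step.

**Phases 1 and 3.** Here (5) gives $\hat g_2^k(x,3)\ge3\zeta$ for all $x\in\mathcal C$. The penalty on action 3 is at least $3>H$, so it is not played.

Between actions 1 and 2, the algorithm picks the one with the smaller count, since neither value is clipped. In phase 1, $n_3<L+N=n_4$, so it plays action 1. In phase 3, $n_4<L+2N=n_3$, so it plays action 2.

Thus $U$ is built from exactly the $N$ states drawn in phase 1. Call these states *stored*. They form at most a tenth of $\mathcal C$, and the draws of phase 3 are independent of them. By Hoeffding's inequality, with probability at least $1-e^{-N/50}\ge1-e^{-m^2/1250}$, at least $0.8N$ draws of phase 3 are not stored. Assume this event.

**Phase 5.** We show by induction that the algorithm always plays action 1 at $q_\star$. Suppose it has done so up to now. Then $\mathcal C$ has not been visited again, and $\Lambda_1^k$ is diagonal. Put $\epsilon=\beta/\sqrt N\le1/30$. By Lemmas 7 and 8, (5) and (1):

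- If $x$ is stored, then $\hat g_2^k(x,3)\ge3\zeta$. Action 3 is not selected, so $0\le V_2^k(x)\le\epsilon$.
- If $x\in\mathcal C$ is not stored, then $\hat g_2^k(x,3)\le4\zeta-300\zeta<0$. So $V_2^k(x)\ge Q_2^k(e_5)=\min\{\beta,2\}\ge1$.
- Both $V_2^k(z_3)$ and $V_2^k(z_4)$ lie in $[0,\epsilon]$.

Each of $e_3,\dots,e_6$ has been played at least $N\ge900$ times at step 1. The coordinates of $w=w_1^k$ therefore satisfy
$$w_3\le\tfrac34+\epsilon,\qquad w_4\ge0.49,\qquad w_5\ge\tfrac{N}{N+1}\big(\tfrac12+0.8\big)\ge1.29,\qquad w_6\le\tfrac12+\epsilon .$$
The bonus of $\phi^\star$ is at most $\epsilon$. Hence
$$Q_1^k(\phi^\star)\le\tfrac23\big(\tfrac34+\epsilon\big)-0.43+\tfrac23\big(\tfrac12+\epsilon\big)+\epsilon<0.49\le Q_1^k(e_4).$$
So action 1 is played again, which completes the induction. Each of the at least $K/3$ episodes of phase 5 has regret $1/6$, and $\mathrm{Regret}(K)\ge K/18$. ∎

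## Appendix D. Proof of Theorem 3

We replace the covering argument of Wei et al. (2024). The rest follows their proof and that of Jin et al. (2020).

**Covering.** For $\omega=(w,A,u,A')$ with $A$ and $A'$ positive semidefinite, let
$$Q_\omega=\min\{\langle w,\phi\rangle+\|\phi\|_A,H\},\qquad J_\omega=Q_\omega-\big(\langle u,\psi\rangle-\|\psi\|_{A'}\big)_+ .$$
The objective in line 3 of Algorithm 1 is $J_\omega$ with
$$w=w_h^k,\qquad A=\beta^2(\Lambda_h^k)^{-1},\qquad u=Z_h^k\hat\vartheta_h^k,\qquad A'=\lambda(Z_h^kb^k)^2(\Sigma_h^k)^{-1}.$$
If $0\le V_{h+1}^k\le H$, each of these has Euclidean or Frobenius norm at most $R=2HK^2(\beta b^K)^2(d+m)$.

Let $\mathcal V$ consist of the backups that arise from parameters of norm at most $R$ and take values in $[0,H]$. It contains the zero function. Put $D=d+d^2+m+m^2$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the classes $\{Q_\omega\}$ and $\{J_\omega\}$ have log-covering number $O(D\log(RK))$ at scale $1/(2K)$.

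The penalized backup is $\max_aJ_\omega(\cdot,a)$, so it inherits this bound.

The original backup is $Q_\omega(x,\pi_\omega(x))$, where $\pi_\omega$ is the maximizing policy. So it suffices to multiply by the number of such policies. A policy is determined by the at most $|\mathcal S||\mathcal A|^2$ comparisons $J_\omega(x,a)\ge J_\omega(x,a')$. Each comparison is one fixed semialgebraic condition on $H$ and on the eight numbers
$$\langle w,\phi\rangle,\quad\phi^\top A\phi,\quad\langle u,\psi\rangle,\quad\psi^\top A'\psi\qquad\text{at }(x,a)\text{ and }(x,a').$$
By the Tarski–Seidenberg theorem, it is decided by the signs of $O(1)$ polynomials of degree $O(1)$ in these numbers, which are linear in $\omega$. By Lemma 6, there are at most $(O(|\mathcal S||\mathcal A|^2))^D$ policies.

For both backups, therefore, $\log\mathcal N=O((d+m)^2(\iota+\log C))$, where $C$ is the constant in $\beta$.

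**Optimism.** Apply Lemma 5 with $\delta=p/(2H)$ and Lemma 4 with $\delta=p/H$ at each step. For large $C$, the norm in Lemma 5 is at most $\beta/2$. Lemma 4 gives $0\le g_h-\hat g_h^k\le2b^k\sigma_h^k$.

Suppose $V_{h+1}^k\in\mathcal V$ and $V_{h+1}^k\ge V_{h+1}^*$, as is true for $h=H$. Write $r_h+\mathbb P_hV_{h+1}^k=\langle\phi,\bar w\rangle$, where $\|\bar w\|\le2H\sqrt d\le\beta/2$. The vector $\Lambda_h^k(w_h^k-\bar w)$ equals the sum in Lemma 5 minus $\bar w$. Hence $\|w_h^k-\bar w\|_{\Lambda_h^k}\le\beta$, and
$$Q_h^*\le Q_h^k\le r_h+\mathbb P_hV_{h+1}^k+2\beta\|\phi\|_{(\Lambda_h^k)^{-1}}.\tag{6}$$
Since $\hat g_h^k(x,\pi_h^*(x))\le0$, inequality (1) gives $V_h^k\ge V_h^*\ge0$. So $V_h^k\in\mathcal V$, and (6) holds for all $h$ by backward induction.

**Regret.** By (1) and (6),
$$(V_h^k-V_h^{\pi^k})(x_h^k)\le\mathbb P_h(V_{h+1}^k-V_{h+1}^{\pi^k})(x_h^k,a_h^k)+2\beta\|\phi_h^k\|_{(\Lambda_h^k)^{-1}} .$$
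Sum over $h$ and $k$, and use $V_1^*\le V_1^k$. Azuma's inequality with failure probability $p/2$, Cauchy–Schwarz and Lemma 4 give
$$\mathrm{Regret}(K)\le O(\sqrt{H^3K\iota})+2\beta H\sqrt{2dK\log(1+K)}=O\big((d+m)\sqrt{dH^4K}\,\iota\big).$$

**Violation.** Applying (1) with $a=\pi_h^*(x_h^k)$ gives $\hat g_h^k(x_h^k,a_h^k)_+\le H/Z_h^k$. Since $b^K=O(\sqrt{m\iota})$, Lemma 4 yields
$$\mathrm{Violation}(K)\le\sum_{k,h}\Big(\frac H{Z_h^k}+2b^K\sigma_h^k(x_h^k,a_h^k)\Big)=O\big(H^2\iota+Hm\sqrt K\,\iota\big).$$
The failure probabilities sum to $2p$. ∎
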